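# Straight and exponentially long central paths for $P_*(\kappa)$-weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Feasible interior-point algorithms for $P_*(\kappa)$-weighted linear complementarity problems follow a central path determined by the starting point. We ask whether a good choice of this path can remove the dependence on $\kappa$. We prove that every strictly feasible problem with a positive weight vector has starting points of arbitrarily large gap whose central path is a straight segment. In contrast, we construct a $P$-matrix problem of order $O(\log\kappa)$ on which following the path in a neighbourhood of fixed width, from any gap of at least $200$ down to a gap of order $\kappa^{-3}$, takes $\Omega(\sqrt\kappa)$ steps, unless the initial products approximately satisfy one linear equation. Finally, if $n$ is at least a constant multiple of $\log(2+\kappa)$, there is a matrix for which every choice of initial products needs $\Omega\big(\sqrt{n(1+\kappa)/\log(2n(1+\kappa))}\big)$ steps for some right-hand side, provided that no product grows by more than a constant factor. This bound is optimal up to the logarithm.

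**Keywords:** weighted linear complementarity problem; interior-point algorithm; central path; handicap; iteration lower bound

**Mathematics Subject Classification:** 90C33, 90C51, 90C60

## 1. Introduction

The weighted linear complementarity problem (WLCP) asks for nonnegative vectors $x$ and $s=Mx+q$ whose componentwise product is a given vector $\omega$. Potra introduced it as a model for equilibria [1] and extended it to sufficient matrices [2]. These are the $P_*(\kappa)$-matrices of Kojima, Megiddo, Noma and Yoshise [3], and the least admissible $\kappa$ is called the handicap.

An interior-point algorithm (IPA) for WLCP usually moves the products $xs$ along the segment from $x^0s^0$ to $\omega$, in the manner of target-following methods [4]. Thus the starting point selects the central path. Zhang, Chi, Zhang and Yang [5] used Darvay's direction [6] in this setting and stated an iteration bound proportional to $(1+4\kappa')\sqrt n$, where
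$$1+4\kappa'=(1+4\kappa)\frac{\max(x^0s^0)}{\min\omega}.$$
Their parameter reflects the fact that changing the weights amounts to rescaling the rows of $M$, which changes the handicap. See [7] for a related algorithm.

A change of weights can also help. The handicap may be exponential in $n$ [8], but rescaling reduces the handicap of every triangular $P$-matrix to zero, and E.-Nagy and Végh [9] gave an algorithm that depends only on the best rescaled handicap. In linear optimization, weights improve the dependence on the dimension [10]. For a general sufficient matrix, Ma, Végh and Vladu [11] recently showed that $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps reduce the gap by a constant factor, and they mentioned the hope of a logarithmic dependence on $\kappa$. It is therefore natural to ask whether some weighted central path escapes the handicap altogether.

The closest lower bounds that we know concern linear optimization. Todd and Ye [12] and Deza, Nematollahi and Terlaky [13] proved bounds that grow as a power of $n$. Allamigeon, Benchimol, Gaubert and Joswig [14] counted the segments of any polygonal curve in a wide neighbourhood, and we adopt their way of counting. These results treat the standard central path. Our question requires control of all weighted paths at once.

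In this paper we prove three results.

1. Every strictly feasible $P_*(\kappa)$-WLCP with $\omega>0$ has a straight central path, starting at any prescribed gap above $e^T\omega$ (Theorem 3). Hence no lower bound can hold for all starting points.
2. On one explicit problem, following the path to a gap of order $\kappa^{-3}$ in a neighbourhood of fixed width costs $\Omega(\sqrt\kappa)=2^{\Omega(n)}$ steps. This holds from every starting point of gap at least $200$, except those whose products lie near one hyperplane (Theorem 8). For narrow neighbourhoods, the exceptions can be made exponentially rare while the bound remains exponential in $n$ (Corollary 9).
3. Suppose that the initial products are chosen from $M$ alone and never grow by more than a constant factor. For $n$ at least a constant multiple of $\log(2+\kappa)$, the worst-case number of segments needed to reduce the gap by a factor of $200$ is of order $\sqrt{n(1+\kappa)}$, up to a logarithmic factor, even for the best choice (Theorem 10 and Proposition 12).

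Within these classes of methods, the exponent $1/2$ of [11] is therefore optimal. The lower bounds do not cover methods that freely adapt the weights to $q$ during the run, and they do not show that WLCP itself is hard.

Our matrices use Murty's triangular matrix $T$ [15]. The product $TT^T$ is Fathi's matrix [16], one of the test problems in [5]. We also use a $3\times3$ matrix from [9]. The proof of Theorem 3 uses a solution in the negative orthant, in the spirit of the central curve of [17].

Sect. 2 describes the paths and proves that a straight one exists. Sect. 3 contains the constructions and the lower bounds. Sect. 4 gives two examples, and Sect. 5 concludes.

Throughout, $e$ is the all-ones vector and $t_+=\max\{t,0\}$. Products and inequalities of vectors are componentwise. The gap of $(x,s)$ is $x^Ts$.

## 2. Central paths for $P_*(\kappa)$-WLCP

### 2.1. The central path and its neighbourhoods

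Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\ge0$, the WLCP is
$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0.\tag{2.1}$$
Let $\mathcal F=\{(x,s)\ge0:s=Mx+q\}$, and let $\mathcal F^0$ be the set of its positive points. The matrix $M$ is a $P_*(\kappa)$-matrix if
$$\sum_{i=1}^n\psi\big(x_i(Mx)_i\big)\ge0\quad\text{for all }x\in\mathbb R^n,\qquad\text{where }\psi(t)=t+4\kappa t_+.\tag{2.2}$$
It is a $P$-matrix if all its principal minors are positive. Equivalently, $x(Mx)\le0$ implies $x=0$.

**Lemma 1.** ([3, 18]) Let $M$ be a $P_*(\kappa)$-matrix. Then $M+\epsilon I$ is a $P$-matrix for every $\epsilon>0$. If $\mathcal F^0\ne\emptyset$, then for each $w>0$ exactly one point of $\mathcal F^0$ satisfies $xs=w$. Every $P$-matrix is a $P_*(\kappa)$-matrix for some $\kappa$ and has $\mathcal F^0\neq\emptyset$ for all $q$.

The central path of $(x^0,s^0)\in\mathcal F^0$ consists of the feasible points with
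$$xs=\omega(t):=tx^0s^0+(1-t)\omega,\qquad 0<t\le1.\tag{2.3}$$

A *trajectory* is a continuous curve in $\mathcal F$ made of finitely many polynomial arcs. Its *cost* is the sum of their degrees. Thus $N$ straight steps have cost at most $N$, and $N$ steps of a method of order $d$ have cost at most $dN$. We place no restriction on how the steps are computed.

For $p>0$, $\Gamma\ge1$ and $\varepsilon\ge0$, define
$$\mathcal T(p,\Gamma,\varepsilon)=\{w+w':\ tp\le w\le\Gamma tp\text{ for some }t\ge0,\ \ w'\ge0,\ \ e^Tw'\le\varepsilon\}.\tag{2.4}$$
This set is convex and contains $0$. If $\gamma_1\omega(t)\le xs\le\gamma_2\omega(t)$ with $0<\gamma_1\le\gamma_2$, then $xs\in\mathcal T(x^0s^0,\gamma_2/\gamma_1,\gamma_2e^T\omega)$.

**Lemma 2.** Consider a step $(\Delta x,\Delta s)$ from $(x,s)$, and put
$$w=xs,\qquad \hat w=xs+s\Delta x+x\Delta s,\qquad w^+=(x+\Delta x)(s+\Delta s).$$
If these three vectors lie in $\mathcal T(p,\Gamma,\varepsilon)$, then so do the products along the whole step.

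**Proof.** For $\alpha\in[0,1]$, we have
$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)w+\alpha(1-\alpha)\hat w+\alpha^2w^+,$$
which is a convex combination. $\square$

For a full classical Newton step, $\hat w$ is the target. For the corrector of [5], $\hat w=\omega(t)\big(e-(e-v)^2\big)$ with $v=\sqrt{xs/\omega(t)}$. For its predictor, $\hat w$ is $w$ multiplied by a number in $(0,1)$. Hence, when iterates produced by such steps stay close to (2.3), the entire trajectory stays in a set (2.4).

### 2.2. A straight central path

**Theorem 3.** Let $M$ be a $P_*(\kappa)$-matrix, let $\mathcal F^0\ne\emptyset$ and $\omega>0$, and let $(x^*,s^*)$ solve (2.1). For every $G>e^T\omega$ there is a point $(x^0,s^0)\in\mathcal F^0$ of gap $G$, with $x^0s^0\ge\omega$, whose central path is the straight segment from $(x^0,s^0)$ to $(x^*,s^*)$.

**Proof.** For $\epsilon>0$, put $M_\epsilon=M+\epsilon I$ and $q_\epsilon=s^*-M_\epsilon x^*$. By Lemma 1 there are $\bar x,\bar s>0$ with
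$$\bar s=M_\epsilon\bar x-q_\epsilon,\qquad\bar x\bar s=\omega .$$
The vector $d=(d_x,d_s)=(x^*+\bar x,\,s^*+\bar s)$ satisfies $d_s=M_\epsilon d_x$. From $(d_x-x^*)(d_s-s^*)=x^*s^*$ we also get
$$d_xd_s=s^*d_x+x^*d_s.$$
Divide $d$ by its Euclidean norm, which is at least $\|(x^*,s^*)\|$, and let $\epsilon\to0$ along a suitable subsequence. We obtain a unit vector $d\ge0$ and a number $\gamma\ge0$ such that
$$d_s=Md_x,\qquad d_xd_s=\gamma h,\qquad\text{where }h=s^*d_x+x^*d_s.$$
Since $x^*,s^*>0$, we have $h\ge0$ and $h\ne0$.

For $\theta\ge0$, the point $z(\theta)=(x^*,s^*)+\theta d$ lies in $\mathcal F^0$, and its products are
$$\omega+(\theta+\gamma\theta^2)h.\tag{2.5}$$
Choose $\theta_0>0$ so that $z(\theta_0)$ has gap $G$, and start there. As $\theta$ decreases from $\theta_0$ to $0$, the vector (2.5) runs through all targets (2.3). The uniqueness in Lemma 1 completes the proof. $\square$

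At this starting point $s^0d_x+x^0d_s=(1+2\gamma\theta_0)h$. The classical Newton direction with target $\omega$ is therefore a multiple of $d$, and one step of length $(1+2\gamma\theta_0)/(1+\gamma\theta_0)$ solves the problem exactly. The construction uses the solution, so it is not an algorithm.

## 3. Analysis of long central paths

### 3.1. Construction of the matrices

Let $T$ denote a lower triangular matrix with $1$ on the diagonal and $2$ below it. For every order, $u^TTu=(e^Tu)^2$.

Split the indices $1,\dots,n$ into consecutive *blocks*, and distribute the blocks among $g$ *groups*. Let $E\in\{0,1\}^{g\times n}$ be the matrix for which $X=Ex$ lists the sums of $x$ over the groups. For $B\in\mathbb R^{g\times g}$, define
$$M[B]=\operatorname{diag}(T,\dots,T)+E^TBE,$$
with one copy of $T$ of the appropriate order for each block. If $U_J$ is the sum of $x$ over block $J$, then
$$\sum_{i\text{ in group }j}x_i(M[B]x)_i=\sum_{J\text{ in group }j}U_J^2+X_j(BX)_j.\tag{3.1}$$

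**Lemma 4.** If $B$ is a $P$-matrix, then so is $M[B]$. Suppose that $\operatorname{diag}(d)B$ is a $P_*(\kappa)$-matrix for some $d>0$. Then multiplying the rows of $M[B]$ in each group $j$ by $d_j$ gives a $P_*(\kappa)$-matrix.

**Proof.** Let $x(M[B]x)\le0$. By (3.1), $X(BX)\le0$, so $X=0$. Then $M[B]x=\operatorname{diag}(T,\dots,T)x$. A unit triangular matrix is a $P$-matrix, and hence $x=0$.

For the second assertion, note that $\psi$ is subadditive and nondecreasing. By (3.1), the sum in (2.2) for the scaled matrix is at least $\sum_j\psi(d_jX_j(BX)_j)\ge0$. $\square$

We use two choices of $B$:
$$B_\alpha=\begin{bmatrix}1&\alpha&-1\\-1&1&\alpha\\\alpha&-1&1\end{bmatrix},\qquad C_K=\begin{bmatrix}K&-K&0\\-K&K+1&-1\\-K&K&1\end{bmatrix}.$$
The first appears in [9, Proposition 1.6], where its rescaled handicap is bounded from below. We need upper bounds.

**Lemma 5.** Let $\alpha\ge2$ and $K\ge1$. Both matrices are $P$-matrices. Moreover, $B_\alpha$ is a $P_*(\alpha/2)$-matrix, and $\operatorname{diag}(1,1,K^{-1/2})C_K$ is a $P_*(\sqrt K/2)$-matrix.

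**Proof.** Consider $B_\alpha$, with indices taken modulo $3$. Put $\pi_j=X_jX_{j+1}$ and $\Pi=\max_j|\pi_j|$. The three products are
$$p_j=X_j^2+\alpha\pi_j-\pi_{j-1}.$$
If $\Pi=0$, then $p_j=X_j^2$. Suppose that $\Pi>0$. We claim that $\max_jp_j\ge\Pi$.

If some $\pi_j=\Pi$, then $p_j\ge(\alpha-1)\Pi$. Otherwise we may assume that $\pi_1=-\Pi$. If $X_2^2+\alpha\pi_2\ge0$, then $p_2\ge\Pi$. If not, then $\pi_2<0$ and $\pi_3=\pi_1\pi_2/X_2^2>\Pi/\alpha$, so $p_3>\Pi$. This proves the claim and shows that $B_\alpha$ is a $P$-matrix. Since $\pi_1\pi_2\pi_3\ge0$, at most two of the $\pi_j$ are negative. Thus $\sum_jp_j\ge-2\alpha\Pi$, and (2.2) holds with $4\kappa=2\alpha$.

The principal minors of $C_K$ are $K,\,K+1,\,1,\,K,\,K,\,2K+1,\,K$. Let $\lambda=K^{-1/2}$. For a vector $(X,\xi,Z)$, put $y=K(X-\xi)$. After changing the sign of the vector, we may assume that $y\ge0$. The scaled products are
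$$p_1=\xi y+\lambda^2y^2,\qquad p_2=\xi(\xi-y-Z),\qquad p_3=\lambda Z(Z-y).$$
Their sum is $\Sigma=\lambda^2y^2+\xi^2-\xi Z+p_3$, and always $p_3\ge-\lambda y^2/4$. Let $\Sigma^+$ be the sum of their positive parts.

- If $Z\le0$ or $Z\ge2y$, then $p_3\ge\lambda Z^2/2$, so $\Sigma\ge-Z^2/4\ge-\Sigma^+/(2\lambda)$.
- If $0<Z<2y$ and $\xi\ge0$, then $\Sigma\ge-2\xi y-\lambda y^2/4\ge-2p_1/\lambda$.
- If $0<Z<2y$ and $\xi<0$, then $\Sigma^+\ge p_1+p_2\ge\lambda^2y^2$, so $\Sigma\ge-\lambda y^2/4\ge-\Sigma^+/(4\lambda)$.

In every case, (2.2) holds with $4\kappa=2/\lambda$. $\square$

### 3.2. The cost of crossing a block

Let $c$ be the vector with $c_i=2^{1-i}-1$, of the order required. A block with variables $u\ge0$ and slacks $\sigma\ge0$ is a *folding block with scale $\ell>0$ and input $y$* if
$$\sigma=Tu+ye+\ell c.$$
Here $y$ is an affine function of $x$. Write $U=e^Tu$ and $W=u^T\sigma$.

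**Lemma 6.** A folding block of order at least $m$ has the following properties.

(a) $-y\le U\le(\ell-y)_++\sqrt W$.

(b) Let $\beta\ge2^{-m}$. Suppose that $W\le\ell^2\beta^2$ along a trajectory, and that $y$ takes every value in a closed subinterval of $[-\ell,\ell]$ of length $\ell/2$. Then the trajectory has cost at least $1/(46\beta)-2$.

**Proof.** (a) The lower bound follows from $\sigma_1=u_1+y\ge0$. Also,
$$W=U^2+yU+\ell c^Tu\ge U(U+y-\ell).$$
If the upper bound failed, both factors on the right would exceed $\sqrt W$.

(b) By scaling, assume that $\ell=1$. We may also assume that $\beta<1/92$. Choose $h=2^{-k}$ in $[\sqrt8\beta,2\sqrt8\beta)$. Then $1\le k\le m$ and $W\le h^2/8$. The differences $\tau_i=\sigma_i-u_i$ satisfy
$$\tau_1=y,\qquad\tau_{i+1}=|\tau_i|-2^{-i}+2\min\{u_i,\sigma_i\}.\tag{3.2}$$
We compare them with the functions $f_1(y)=y$ and $f_{i+1}(y)=|f_i(y)|-2^{-i}$. By induction, $f_i$ is the piecewise linear function on $[-1,1]$ with the value $(-1)^j2^{1-i}$ at the node $1-j2^{2-i}$.

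Consider the points $y_j=1-h-4hj$, with $j$ an integer, that lie in $[-1,1]$. We have $f_k(y_j)=(-1)^jh$. For $i\le k$, the number $f_i(y_j)$ is an odd multiple of $h$, so $|f_i(y_j)|\ge h$. We claim that, whenever $y=y_j$,
$$|\tau_i-f_i(y_j)|\le\frac4h\sum_{l<i}u_l\sigma_l\le\frac h2\qquad(i\le k).$$
This is clear for $i=1$. If it holds for $i$, then $\max\{u_i,\sigma_i\}\ge|\tau_i|\ge h/2$. Thus $2\min\{u_i,\sigma_i\}\le4u_i\sigma_i/h$, and (3.2) gives the claim for $i+1$. Consequently, $\tau_k$ has sign $(-1)^j$ whenever $y=y_j$.

The given interval contains at least $1/(8h)-1$ consecutive points $y_j$. By continuity, the trajectory visits them in increasing or decreasing order at suitable times. Since $\tau_k$ alternates in sign at these times, it has at least $1/(8h)-2$ monotone pieces. An arc of degree $d$ contributes at most $d$ such pieces. Finally, $8h<16\sqrt8\beta<46\beta$. $\square$

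### 3.3. Complexity bound for a single problem

Fix an integer $m\ge1$ and a rational number $\delta\in(0,1/40]$. Put
$$R=2^m,\qquad K=\frac{R^4}{\delta^2},\qquad\kappa=\frac{\sqrt K}2=\frac{4^m}{2\delta},\qquad\varepsilon_0=\frac{\delta}{64\kappa^3}.$$
Take three groups of one block each, with orders $m$, $1$ and $m$, so that $n=2m+1$. Let
$$M=M[C_K],\qquad q=\big(c+2e,\ \ 1,\ \ \delta c-\tfrac\delta2e\big).\tag{3.3}$$
Obtain $(M',q')$ by multiplying the last $m$ rows of $M$ and $q$ by $K^{-1/2}$. By Lemmas 4 and 5, $M'$ is a $P$-matrix and a $P_*(\kappa)$-matrix.

We carry out the estimates for $(M,q)$. Denote the group sums by $X,\xi,Z$, and put $y=K(X-\xi)$. The first block is a folding block with scale $1$ and input $y+2$. The last is a folding block with scale $\delta$ and input $v=Z-y-\delta/2$. The middle slack is
$$s_{m+1}=1+2\xi-y-Z.\tag{3.4}$$
Let $a$ be the sum of the first $m+1$ products $x_is_i$, and let $b$ be the sum of the last $m$.

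**Lemma 7.** At a feasible point of (3.3) with $\sqrt b\le\delta/4$, the following hold.

(a) $Z\le y_+/2+\delta$.

(b) If $|y|\ge3\delta$, then $|v|>\delta$.

(c) If $a\le\delta/(8K)$, then $|y|\le\delta/4$ and $|v|\le\delta/2$.

**Proof.** Lemma 6(a) gives $Z\le(\delta-v)_++\delta/4$. Considering $v\ge\delta$ and $v<\delta$ separately, we get
$$Z\le\max\{\delta/4,\ y/2+7\delta/8\},\tag{3.5}$$
which implies (a).

If $|v|\le\delta$, then $0\le Z\le9\delta/4$. Hence $y=Z-v-\delta/2$ satisfies $|y|\le11\delta/4$. This proves (b).

For (c), note that $1\le q_i\le2$ for $i\le m+1$. If $y\ge0$, then $s_i\ge1$ for $i\le m$, so $y\le KX\le Ka$. If $y<0$, then (a) and (3.4) give $s_{m+1}\ge1/2$, so $-y\le K\xi\le2Ka$. Thus $|y|\le\delta/4$. Now (3.5) gives $v\le\delta/2$, and $Z\ge-v$ gives $v\ge-y/2-\delta/4\ge-3\delta/8$. $\square$

For $p>0$, define
$$\phi_1(p)=\sum_{i=1}^m\frac{p_i}{1+2^{1-i}},\qquad\phi_2(p)=p_{m+1},\qquad\rho(p)=\frac{\phi_1(p)}{\phi_2(p)}.$$

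**Theorem 8.** Let $(x^0,s^0)$ be any strictly feasible point of $(M',q')$ with gap at least $200$. Put $p=x^0s^0$, let $\Gamma\ge1$, and suppose that
$$\max\{\rho(p),1/\rho(p)\}>(1+30\delta)\Gamma.\tag{3.6}$$
Then every trajectory that starts at $(x^0,s^0)$, keeps $xs$ in $\mathcal T(p,\Gamma,\varepsilon_0)$ and ends with gap at most $\varepsilon_0$ has cost at least
$$\frac{2^m}{470\sqrt\Gamma}-2=\frac1{470}\sqrt{\frac{2\delta\kappa}\Gamma}-2.\tag{3.7}$$

**Proof.** We may assume that $R>940\sqrt\Gamma$. Pass to $(M,q)$ by multiplying the last $m$ slacks by $\sqrt K$, and again write $p$ for the initial products. The ratio $\rho(p)$ is unchanged, and the initial gap is still at least $200$. The other hypotheses hold with $\varepsilon_0$ replaced by $\varepsilon=\sqrt K\varepsilon_0=\delta/(8K)$. Since $\varepsilon\le\delta^2/16$, Lemma 7(c) shows that the final point satisfies
$$|y|\le\delta/4,\qquad|v|\le\delta/2.\tag{3.8}$$
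Let $a_0,b_0$ be the initial values of $a,b$. By (2.4), along the trajectory,
$$a\le\Gamma\frac{a_0}{b_0}\,b+\varepsilon,\qquad b\le\Gamma\frac{b_0}{a_0}\,a+\varepsilon.\tag{3.9}$$

*Case 1: $b_0>R^2a_0$.* Then $b_0>100$. Consider the trajectory from the last point at which $b=100$. On this part, (3.9) gives
$$a\le101\Gamma/R^2\le1/16.$$
Suppose that $y\ge-2$ at its first point. Lemma 6(a) gives $X\le5/4$, so $\xi=X-y/K\le3/2$. Since $s_{m+1}\ge0$, (3.4) gives $Z\le6$. As $c\le0$, it follows that
$$b\le Z^2+vZ\le Z(2Z-y)\le84,$$
a contradiction. Thus the input $y+2$ of the first block starts below $0$. By (3.8), it ends above $1$. Lemma 6(b), with $\beta=\sqrt{101\Gamma}/R$, gives (3.7).

*Case 2: $b_0\le R^2a_0$.* Then $a_0\ge200/(1+R^2)>3/K$. Consider the trajectory from the last point at which $a=3/K$. On this part, (3.9) gives
$$b\le4\Gamma R^2/K=4\Gamma\delta^2/R^2,\tag{3.10}$$
so Lemma 7 applies. We show that $|y|\ge3\delta$ at its first point.

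Suppose not. By Lemma 7(a), $Z\le5\delta/2$. Hence $s_i\ge q_i-6\delta\ge1/2$ for $i\le m+1$, and so $X+\xi\le2a\le\delta$. Substituting this into the equations of the first block and into (3.4), we obtain
$$|s_i-q_i|\le6\delta\qquad(i\le m+1).$$
In particular $s_i\le3$ for these indices, so $S=(X+\xi)/2$ satisfies $S\ge a/6=1/(2K)$. Therefore
$$|X-S|=|\xi-S|=\frac{|y|}{2K}\le3\delta S.$$
Since $q_i\ge1$ for $i\le m+1$, we also have $|\phi_1(xs)-X|\le6\delta X$ and $|\phi_2(xs)-\xi|\le6\delta\xi$. Thus both $\phi_1(xs)$ and $\phi_2(xs)$ lie in $[(1-9\delta)S,(1+10\delta)S]$.

Let $t$ be the parameter of this point in (2.4). Using $\varepsilon\le\delta S$, we get
$$\frac{(1-10\delta)S}\Gamma\le t\phi_j(p)\le(1+10\delta)S\qquad(j=1,2).$$
This contradicts (3.6), because $(1+10\delta)/(1-10\delta)\le1+30\delta$.

Hence $|y|\ge3\delta$ at the first point, and $|v|>\delta$ there by Lemma 7(b). By (3.8), the input $v$ of the last block covers $[\delta/2,\delta]$ or $[-\delta,-\delta/2]$. Lemma 6(b) and (3.10), with $\beta=2\sqrt\Gamma/R$, give (3.7). $\square$

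The theorem applies to (2.1) whenever $e^T\omega$ and the required accuracy are small enough compared with $\varepsilon_0$. For fixed $\delta$ and $\Gamma$, the bound is $\Omega(\sqrt\kappa)$, while $n$ and $\log(1/\varepsilon_0)$ are $O(\log\kappa)$. It is thus superpolynomial in the input length.

Condition (3.6) cannot be dropped. Indeed, for $\omega>0$ with $e^T\omega\le\varepsilon_0$, Theorem 3 gives a trajectory of cost $1$ that satisfies all the other hypotheses with $\Gamma=1$. The excluded set grows with $\Gamma$, but it is thin for narrow neighbourhoods.

**Corollary 9.** Choose any $p>0$ with $e^Tp\ge200$, possibly depending on $M'$ and $q'$. Multiply $p_{m+1}$ by $\exp(\zeta)$, where $\zeta$ is uniform on $[0,1]$, and start at the point with the resulting products. With probability at least $1-60\delta-2\ln\Gamma$, the conclusion of Theorem 8 holds for this starting point.

**Proof.** Condition (3.6) fails only if $\zeta$ lies in an interval of length $2\ln\big((1+30\delta)\Gamma\big)\le60\delta+2\ln\Gamma$. $\square$

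For example, let $m\ge6$, $\delta=2^{-m}$ and $\Gamma\le1+\delta$. Then the cost is $2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$, whichever starting point was chosen before the perturbation.

### 3.4. Complexity bound for all weights

We now let the right-hand side depend on the initial products. This removes the exceptional set and gives the joint dependence on $n$ and $\kappa$. The trajectory need not stay near any central path.

**Theorem 10.** Let $\kappa\ge0$, let $m=\lceil\log_2(2n(1+\kappa))\rceil$, and suppose that $n\ge3m$. There are a rational $n\times n$ $P$-matrix $M$ of handicap at most $\kappa$ and a set $Q$ of at most $n$ rational vectors with the following property.

For every $w>0$ with $e^Tw=1$, there is $q\in Q$ such that, for all $\Gamma\ge1$, every trajectory that starts with $xs\ge w$, satisfies $xs\le\Gamma w$ throughout and ends with gap at most $1/200$ has cost at least
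$$\frac1{4300}\sqrt{\frac{n(1+\kappa)}{m\Gamma}}-2.\tag{3.11}$$

**Proof.** Put $r=\lfloor n/(3m)\rfloor\ge n/(6m)$, and split the indices into $3r$ blocks of order at least $m$. Let
$$\ell=1/5\quad\text{if }\kappa<54,\qquad\ell=\big\lfloor\sqrt{\kappa/54}\big\rfloor\quad\text{if }\kappa\ge54.$$
Then $\ell\ge\sqrt{1+\kappa}/38$ and $\ell\sqrt r\le2^m$. It suffices to prove the lower bound $\ell\sqrt{r/\Gamma}/46-2$, and we may assume that $\Gamma\le\ell^2r$.

The set $Q$ will contain one vector for each block $J$. This vector equals $\ell(c-3e)$ on $J$, which makes $J$ a folding block with scale $\ell$. Let $y,U,W$ refer to that block. We will choose $J$ so that the sum of $w$ over $J$ is at most $1/r$, and show that
$$y\ge0\ \text{ at the start},\qquad y\le U-\sqrt W-2\ell\ \text{ at the end}.\tag{3.12}$$
By Lemma 6(a), the second inequality gives $y\le(\ell-y)_+-2\ell$, and hence $y\le-\ell/2$. Since $W\le\Gamma/r$ throughout, Lemma 6(b) with $\beta=\sqrt{\Gamma/r}/\ell$ then proves the theorem.

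*Case 1: $\kappa<54$.* Put all blocks in one group, and take $M=M[B]$ with $B=(1)$. By Lemma 4, this is a $P$-matrix of handicap $0$. Let $J$ be a block on which the sum of $w$ is smallest, and put $q=0$ outside $J$. With $X=e^Tx$, the input is $y=X-3\ell$.

Since $q\le0$, the starting point satisfies $1\le x^Ts\le2X^2$. Thus $y\ge1/\sqrt2-3/5>0$.

The sum of the products outside $J$ is at least $(X-U)X\ge(X-U)^2$. At the end, therefore,
$$(X-U)+\sqrt W\le2/\sqrt{200}<\ell.$$
This proves (3.12).

*Case 2: $\kappa\ge54$.* Form three groups of $r$ blocks each. Put $\alpha=108\ell^2$ and $M=M[B_\alpha]$. By Lemmas 4 and 5, this is a $P$-matrix of handicap at most $54\ell^2\le\kappa$.

The sum of $w$ over some group is at least $1/3$. By the cyclic symmetry of $B_\alpha$, we may call it group 2. Let $J$ be a block of group 1 on which the sum of $w$ is smallest. Put $q_i=6\ell$ on group 2, and put $q_i=H:=5\alpha\ell r$ on all other indices outside $J$. Let $X_H$ be the sum of $x$ over the latter indices. Then $X_3\le X_H$ and $X_1\le U+X_H$. The input of $J$ is
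$$y=X_1+\alpha X_2-X_3-3\ell.$$

Since $X\ge0$, we have $X^TB_\alpha X\ge X_1^2$. Also $q_i\ge-4\ell$ on $J$. Hence
$$x^Ts\ge X_1^2-4\ell X_1+HX_H.\tag{3.13}$$
Along the trajectory this gives $HX_H\le\Gamma+4\ell^2\le5\ell^2r$, so $X_H\le\ell/\alpha$. The sum of the products in group 2 is
$$W_2=\sum_{J'\text{ in group }2}U_{J'}^2+X_2(X_2+\alpha X_3-X_1+6\ell).\tag{3.14}$$

At the start, (3.14) gives $1/3\le2X_2^2+7\ell X_2$. Thus $X_2\ge1/(27\ell)$, so $\alpha X_2\ge4\ell$ and $y\ge0$.

At the end, (3.13) gives $X_1\le5\ell$. By (3.14), $\ell X_2\le W_2\le1/200$, so $\alpha X_2\le0.54\ell$. Therefore
$$y\le U+X_H+\alpha X_2-3\ell\le U-2.45\ell.$$
Since $\sqrt W\le1/\sqrt{200}<0.45\ell$, this proves (3.12). $\square$

The normalization $e^Tw=1$ loses nothing, because multiplying $q$, $x$ and $s$ by $\lambda>0$ multiplies all products by $\lambda^2$. The theorem covers every row rescaling $D$ computed from $M$, including one that minimizes the handicap, since the standard central path of $(DM,Dq)$ has weights proportional to $D^{-1}e$. It also covers prescribed targets that start arbitrarily far away.

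**Corollary 11.** Take $M$ and $Q$ from Theorem 10. Let $\omega(t)>0$, $0\le t\le1$, be any continuous, componentwise nondecreasing curve with $e^T\omega(0)<1\le e^T\omega(1)$. For some $q\in Q$, the bound (3.11) holds for every trajectory that ends with gap at most $1/200$ and satisfies $\omega(t)\le xs\le\Gamma\omega(t)$ while $t$ decreases continuously from $1$.

**Proof.** Choose $t_1$ with $e^T\omega(t_1)=1$. The final parameter value is below $t_1$. Apply Theorem 10, with $w=\omega(t_1)$, to the trajectory from $t=t_1$ onward. $\square$

Uniform weights attain (3.11) up to a factor $O(\sqrt m)$. This follows from a standard estimate of the kind used in [3].

**Proposition 12.** Let $M$ be a $P_*(\kappa)$-matrix with $\mathcal F^0\ne\emptyset$, and let $w=e/n$. There is a trajectory of cost at most $\lceil6\sqrt{n(1+4\kappa)}\rceil$ that starts with $xs=w$, satisfies $xs\le\frac{17}{16}w$ and ends with gap at most $1/200$.

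**Proof.** Put $\beta=1-1/(2\sqrt{n(1+4\kappa)})$. Let $(x,s)$ and $(x',s')$ be the feasible points with products $\mu e$ and $\beta^2\mu e$. Since $x_is_i'+x_i's_i\ge2\beta\mu$, their difference satisfies $\Delta x_i\Delta s_i\le(1-\beta)^2\mu$. By (2.2),
$$\Delta x_i\Delta s_i\ge-(1+4\kappa)n(1-\beta)^2\mu=-\mu/4.$$
At position $\theta\in[0,1]$ on the segment between them, the $i$th product is
$$(1-\theta)\mu+\theta\beta^2\mu-\theta(1-\theta)\Delta x_i\Delta s_i\le17\mu/16.$$
After $N$ such segments the gap is $\beta^{2N}\le\exp\big(-N/\sqrt{n(1+4\kappa)}\big)$, and $\ln200<6$. $\square$

## 4. Examples

Both examples are exact calculations.

**Example 1.** Let $M$ be Csizmadia's matrix, which is lower triangular with $1$ on the diagonal and $-1$ below it. Its handicap is exponential in $n$ [8]. Take $q_i=i/2-2^{-i}$ and $\omega_i=(1-2^{-i})/2$. The points
$$x_i(\theta)=\tfrac12+2^{i-1}\theta,\qquad s_i(\theta)=1-2^{-i}+\theta\qquad(\theta\ge0)$$
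are strictly feasible and satisfy
$$x_i(\theta)s_i(\theta)=\omega_i+(\theta+\theta^2)2^{i-1}.$$
Each point with $\theta>0$ therefore has a straight central path.

**Example 2.** In Sect. 3.3, take $m=40$ and $\delta=2^{-20}$. Then $n=81$, $\kappa=2^{99}$ and $\varepsilon_0=2^{-323}$. Let $\Gamma\le1+2^{-20}$, which is far wider than a neighbourhood of radius $1/(1+4\kappa)$. Choose any starting point of gap at least $200$ and perturb it as in Corollary 9. With probability greater than $0.9999$, following the path within $\mathcal T(x^0s^0,\Gamma,\varepsilon_0)$ down to gap $\varepsilon_0$ takes more than $2\cdot10^9$ straight steps.

## 5. Conclusions

Every strictly feasible $P_*(\kappa)$-WLCP with a positive weight vector has a straight central path, but short paths can be exceptional. On one problem, every starting point of large gap whose products lie outside a neighbourhood of a hyperplane leads to a path of exponential cost. If the initial products are chosen from the matrix alone and grow by at most a constant factor, then no choice improves the worst-case order $\sqrt{n(1+\kappa)}$ by more than a logarithmic factor, in the range of $n$ covered by Theorem 10.

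These results concern feasible trajectories in the stated neighbourhoods. They leave open whether sufficient WLCP can be solved in polynomial time, for instance by a method that adapts its weights to the right-hand side during the run.
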